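# Ghost Error and the Densest Subset of the Data: Critical Hölder Readouts for Rational Data, with Bounds on Weights and Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Count the weights that each part of the data can see. When only $W\in\mathbb R^{M'\times M}$ is trained in $f_3(W\cdot f_1(a))$, a set $S$ of data points sees $M'\,\mathrm{Rank}(X_S)$ of them. Let $\beta$ be the least number seen per point, over all $S$. If $\beta<1$, the rate matrix $R=(G^TG)\odot(X^TX)$ is singular for every differentiable readout $f_3$, so some error is "ghost". We ask what it costs to remove this error, for pairwise non-parallel data representations and labels in $[0,1]^D$.

**Roughness:** A readout with Hölder exponent above $\beta$ fits almost no label vector exactly. For rational data, exponent exactly $\beta$ fits all of them with bounded weights. For real data, every smaller exponent does. Behind this is an exact criterion for when Hölder functions of prescribed integer linear forms fill a cube. It strengthens the 2026 solutions of Arnold's problem: there is a measure-preserving $2/3$-Hölder map of the square onto the cube of the form $(\psi_1(x),\psi_2(y),\psi_3(x+y))$.

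**Weights:** With a Lipschitz readout and $\|W\|\le r$, the best possible worst-case squared error is $\Theta(r^{-2\beta/(1-\beta)})$.

**Iterations:** Let $\gamma=\min_S(M'\,\mathrm{Rank}(X_S)-1)/|S|$ and $M'\ge2$. For a designed Lipschitz readout and starting point, in exact arithmetic, gradient descent and SGD reach error $t^{-2\gamma+o(1)}$ on almost every label vector. No Lipschitz readout has a better exponent when the data are in general position or $\beta\le3/4$.

## 1 Introduction

The source paper [S] shows that training one layer moves the error vector through the matrix $R=(G^TG)\odot(X^TX)$. With fewer weights than data points, $R$ has a null space, and the error in it stays put while $R$ is fixed. Open Problem 6 of [S] asks whether this ghost error can nevertheless decay to zero as $R$ changes. We find how far the rank barrier can be pushed when the readout is ours to design.

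**The Model:** The representations $x_d=f_1(a_d)\in\mathbb R^M$, $d\in[D]$, are the columns of $X$. They are nonzero, and no two are parallel. Write $f=f_3$ and

$$e_d=f(Wx_d)-y_d,\qquad \mathcal E(W)=\sum_d e_d^2 .$$

For nonempty $S\subseteq[D]$ put $P(S)=M'\,\mathrm{Rank}(X_S)$, and define

$$\beta=\min_S\frac{P(S)}{|S|},\qquad \gamma=\min_S\frac{P(S)-1}{|S|}.$$

Call $S$ *overloaded* if $|S|>P(S)$. Ghost channels are unavoidable exactly when an overloaded set exists, that is, when $\beta<1$ (Section 4). This can happen even if $MM'\gg D$. For example, $2M'+1$ points in a common two-dimensional subspace are overloaded.

**Contributions.** Assume $\beta<1$. None of our readouts depends on the labels.

1. **Critical roughness (Proved; endpoint for rational data).** The threshold Hölder exponent for fitting every label vector is $\beta$. For rational data it is attained, by a readout that depends only on $M'$ and $\beta$ (Theorem 1).
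2. **Filling a cube with ridge functions (Proved for integer forms).** Functions of prescribed linear forms, with Hölder exponents $b_d\in(0,1]$, can fill a cube exactly when $(b_d)$ lies in the matroid polytope of the forms. The boundary of the polytope is included (Theorem 2).
3. **Size of the weights (Proved).** For Lipschitz readouts and real data, we determine the trade-off between weight norm and worst-case error up to constants (Theorem 3).
4. **Number of iterations (Proved; matching under a side condition).** We limit the decay of ghost error for every Lipschitz readout. For $M'\ge2$ we construct one on which gradient descent and SGD, from a chosen start, have exponent $2\gamma$. The bounds match in general position and whenever $\beta\le3/4$ (Theorem 4).

**The main idea** is to solve for the digits of the weights from the least significant to the most significant. Carries flow in that direction. The reflections that make Peano's functions continuous flow the other way, but they can be run backwards at the cost of one global sign. An absolute value removes that sign. Nothing is lost from one scale to the next, so the critical exponent is reached.

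**Relation to prior work.** Arnold [2004, Problem 1988-5] asked for a $2/3$-Hölder map of the square onto the cube. Stong [1998] proved a lattice analogue, and Badger and Palmer [2026] and Shchepin [2026] constructed such maps. These results do not let one prescribe what each coordinate depends on. A network requires this, since output $d$ sees only $Wx_d$. Theorem 2 meets that requirement with no loss in the exponent. Its one-variable functions are adapted from Peano [1890].

Yarotsky [2024] is the closest work on training. He constructs two-parameter models for which gradient flow learns a random high-dimensional target with probability arbitrarily close to one. His models are unrestricted maps, and his theorem gives no rate. We borrow his idea of matching nested boxes of labels to nested regions of parameters.

He also shows that the image of an underparameterized Pfaffian model has a null closure. Hence finite sigmoid or tanh readouts leave a positive error on almost every label vector when $MM'<D$. This is why our readouts must be specially built.

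Programming gradient steps goes back at least to Abbe and Sandon [2020]. Our lower bounds use standard covering arguments. Lemma 3 uses the second-moment method familiar from intersections of random fractals.

**Reading guide.** Part I treats roughness, Part II the size of the weights, and Part III training. Section 5 contains the main construction.

## 2 Notation

| Entity | Notation |
|---|---|
| Euclidean or Frobenius norm | $\lVert\cdot\rVert$ |
| Weight directions seen by point $d$ | $V_d=\{gx_d^T:g\in\mathbb R^{M'}\}$ |
| Weights seen by $S$ | $P(S)=\dim\sum_{d\in S}V_d$ |
| Rank of the vectors $v_d$, $d\in S$ | $\mathrm{Rank}(v_S)$ |
| $b$-Hölder | $\lvert f(z)-f(z')\rvert\le C\lVert z-z'\rVert^b$ |
| General position | every $M$ columns of $X$ are independent |

Constants $c,C>0$ may depend on the data, the dimensions, the step size and a given readout. They do not depend on the scale, radius or iteration.

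## 3 Table of Results

The last column assumes general position and $k=D-MM'>0$.

| Resource | Result | Scope | General position |
|---|---|---|---|
| Hölder exponent for exact fitting | $\beta$ | attained for rational $X$ | $MM'/D$ |
| Worst-case error at $\lVert W\rVert\le r$ | $\Theta(r^{-2\beta/(1-\beta)})$ | Lipschitz readouts | $\Theta(r^{-2MM'/k})$ |
| Error after $t$ steps | $t^{-2\gamma+o(1)}$ | $M'\ge2$; optimal under Theorem 4.3 | $t^{-2(MM'-1)/D+o(1)}$ |

## 4 Tools and the Rank of R

We use four published results.

- **Rado [1942], defect form.** For subspaces $V_d$, the largest value of $\mathrm{Rank}(v_S)$ over choices $v_d\in V_d$ is $\min_{T\subseteq S}\big(|S\setminus T|+\dim\sum_{d\in T}V_d\big)$.
- **Edmonds [1970].** If $b_d\ge0$ and $\sum_{d\in S}b_d\le\mathrm{Rank}(v_S)$ for all $S$, then $(b_d)$ is a convex combination of indicator vectors of linearly independent subfamilies.
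- **Lovász [1977]; see also Raz and Wigderson [2019].** For finitely many nonzero subspaces $V_d$, $d\in T$, and almost every vector $A$,
$$\dim\sum_{d\in T}(V_d\cap A^\perp)=\min\sum_i\Big(\dim\sum_{d\in T_i}V_d-1\Big),$$
where the minimum is over partitions of $T$ into nonempty sets $T_i$.
- **Transference [Banaszczyk 1993].** Let $K\subset\mathbb R^D$ be an ellipsoid centered at $0$. If $\max_{u\in K}\langle m,u\rangle\ge1$ for every nonzero $m\in\mathbb Z^D$, then $\mathbb Z^D+DK=\mathbb R^D$.

The matrix $R$ is the Gram matrix of the vectors $g_dx_d^T\in V_d$, where $g_d=\nabla f(Wx_d)$. By Rado's theorem, its least possible nullity is $\max\big(0,\max_S(|S|-P(S))\big)$. This is positive exactly when $\beta<1$.

**Lemma 1 (One Direction per Point).** *Let $U_d$ be subspaces and $b_d\in[0,1]$, with $\sum_{d\in S}b_d\le\dim\sum_{d\in S}U_d$ for all $S$. Then there are $v_d\in U_d$ with $\sum_{d\in S}b_d\le\mathrm{Rank}(v_S)$ for all $S$. If the subspaces are rational, the $v_d$ can be integer vectors.*

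*Proof.* Every term in Rado's minimum is at least $\sum_{d\in S}b_d$. For each $S$, the largest rank is attained outside a proper algebraic set of choices. Hence one choice serves all $S$. For rational subspaces, choose it rational and clear denominators. ∎

# Part I: Roughness

**Theorem 1 (Critical Readouts).** *Suppose $0<b<1$. It follows that:*

1. ***Above the threshold.*** *If $b>\beta$ and $f$ is locally $b$-Hölder, the label vectors that some $W$ fits exactly form a null set.*
2. ***Up to and including the threshold.*** *For each $M'$ there is one $b$-Hölder readout $f:\mathbb R^{M'}\to[0,1]$ with the following property. For all $M,D$ and every rational $X$ with $\beta\ge b$, some bounded set of weights contains an exact fit for every $y\in[0,1]^D$.*
3. ***Real data.*** *If $X$ is real and $b<\beta$, some $b$-Hölder readout, depending on $X$, fits every $y\in[0,1]^D$ exactly with weights in a bounded set.*

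Item 2 rests on the following statement, which does not mention networks.

**Theorem 2 (Ridge Functions Fill a Cube).** *Suppose $v_1,\dots,v_D\in\mathbb Z^P$ and $b_1,\dots,b_D\in(0,1]$. The following are equivalent.*

- *For every $S\subseteq[D]$, $\ \sum_{d\in S}b_d\le\mathrm{Rank}(v_S)$.*
- *There are $b_d$-Hölder functions $\psi_d:\mathbb R\to[0,1]$ such that*
$$\Psi(w)=\big(\psi_1(\langle v_1,w\rangle),\dots,\psi_D(\langle v_D,w\rangle)\big)$$
*maps $[0,1]^P$ onto $[0,1]^D$.*

*When these hold, $\Psi$ can be chosen to carry Lebesgue measure on $[0,1]^P$ to Lebesgue measure on $[0,1]^D$.*

## 5 Reading Digits from the Bottom Up

This section proves Theorem 2. Fix an odd prime $q$ and put $h=(q-1)/2$. The base-$q$ digits of a real number $t$ are

$$t_n=\lfloor q^nt\rfloor-q\lfloor q^{n-1}t\rfloor\in\{0,\dots,q-1\},\qquad n\ge1.$$

Let $I\subseteq\{1,2,\dots\}$ be infinite, and put $\nu(n)=|I\cap[1,n]|$. Define

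$$p_I(t)=\sum_{n\in I}s_n\,(t_n-h)\,q^{-\nu(n)},\qquad s_n=(-1)^{\lfloor t\rfloor+\sum_{j\le n,\ j\notin I}t_j}.$$

This function reads the digits at the positions in $I$. Each odd unread digit reflects everything after it. Its values lie in $[-\frac12,\frac12]$.

**Lemma 2 (Peano's Reflection).** *If $\nu(n)\ge bn-C$ for all $n$, with $b>0$, then $p_I$ is $b$-Hölder.*

*Proof.* On an interval $[jq^{-n},(j+1)q^{-n})$, the integer part and the first $n$ digits are fixed. So $p_I$ varies there by at most $q^{-\nu(n)}$.

We check that there is no jump at an endpoint. An endpoint has two expansions,

$$(\dots,a+1,0,0,\dots)\quad\text{and}\quad(\dots,a,q-1,q-1,\dots).$$

They first differ at a position $m\ge0$, where position $0$ is the integer part. The first expansion gives the value of $p_I$, and the second gives its left limit. Both $0$ and $q-1$ are even, so in each expansion the sign is constant from position $m$ on.

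- If $m\in I$, the two signs agree. The terms from position $m$ on sum to $s_mq^{-\nu(m)}$ times $(a+1-h)-\frac12$ and $(a-h)+\frac12$, respectively. These are equal.
- If $m\notin I$, the two signs are opposite. The unsigned tails are $-\frac12q^{-\nu(m)}$ and $+\frac12q^{-\nu(m)}$. So the signed tails are equal.

Therefore $|t-t'|\le q^{-n}$ implies $|p_I(t)-p_I(t')|\le2q^{-\nu(n)}\le Cq^{-bn}$. ∎

**Proof of Theorem 2.**

**Step 0: The condition is necessary.** The vectors $(\langle v_d,w\rangle)_{d\in S}$, for $w\in[0,1]^P$, can be covered by $O(\delta^{-\mathrm{Rank}(v_S)})$ balls of radius $\delta$. The functions $\psi_d$ send each ball into a box of volume $O(\delta^{\sum_{d\in S}b_d})$. These boxes must cover $[0,1]^S$. Let $\delta\to0$.

**Step 1: Schedule the digits.** Now assume the condition. By Edmonds' theorem, $(b_d)=\sum_j\lambda_j\mathbf 1_{J^{(j)}}$, where the $J^{(j)}$ index independent families, $\lambda_j>0$ and $\sum_j\lambda_j=1$.

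List the numbers $i/\lambda_j$, $i\ge1$, in increasing order, breaking ties arbitrarily. Put $J_n=J^{(j)}$ if the $n$th number belongs to $j$. Each $j$ occurs $\lambda_jn+O(1)$ times among the first $n$ terms. Hence

$$I_d=\{n:d\in J_n\}$$

has counting function $\nu_d(n)=b_dn+O(1)$.

Choose an odd prime $q$ modulo which each family $J^{(j)}$ stays independent. Only finitely many primes fail. Put $\psi_d=2|p_{I_d}|$. By Lemma 2, $\psi_d$ is $b_d$-Hölder.

**Step 2: Carries move upward.** Fix a depth $N$. Let $w_1,\dots,w_N$ be independent and uniform on $\{0,\dots,q-1\}^P$, and put $w=\sum_nq^{-n}w_n$. The $n$th digit of $\langle v_d,w\rangle$ satisfies

$$t_{d,n}\equiv\langle v_d,w_n\rangle+\Big\lfloor\sum_{j>n}q^{n-j}\langle v_d,w_j\rangle\Big\rfloor\pmod q .$$

In particular, it depends only on $w_n,\dots,w_N$.

Reveal the vectors in the order $w_N,w_{N-1},\dots,w_1$. The forms indexed by $J_n$ are independent modulo $q$. So, given $w_{n+1},\dots,w_N$, the digits $(t_{d,n})_{d\in J_n}$ are independent and uniform.

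**Step 3: Run the reflections backward.** Define

$$s'_{d,n}=(-1)^{\sum_{n<j\le N,\ j\notin I_d}t_{d,j}}.$$

This sign is known before $w_n$ is revealed. The set $\{-h,\dots,h\}$ is symmetric. By Step 2, the variables

$$c_{d,n}=s'_{d,n}(t_{d,n}-h),\qquad n\le N,\ d\in J_n,$$

are therefore all independent and uniform on $\{-h,\dots,h\}$.

The true sign in $p_{I_d}$ is $s_{d,n}=s_{d,N}s'_{d,n}$. The factor $s_{d,N}$ does not depend on $n$, so the absolute value removes it:

$$\psi_d(\langle v_d,w\rangle)=2\Big|\sum_{n\in I_d,\ n\le N}c_{d,n}\,q^{-\nu_d(n)}\Big|+O\big(q^{-\nu_d(N)}\big).$$

**Step 4: Pass to the limit.** As $N\to\infty$, the $D$ sums on the right converge in law to independent uniform variables on $[-\frac12,\frac12]$. Also, $w$ converges in law to a uniform point of $[0,1]^P$.

Since $\Psi$ is continuous, it carries Lebesgue measure to Lebesgue measure. Its image is compact and has full measure in $[0,1]^D$, so it is the whole cube. ∎

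**Example (Arnold's problem).** Take $q=3$ and $I_d=\{n:n\not\equiv d\pmod 3\}$ for $d=1,2,3$. Any two of the forms $x$, $y$, $x+y$ are independent modulo $3$. Hence

$$(x,y)\mapsto\big(2|p_{I_1}(x)|,\ 2|p_{I_2}(y)|,\ 2|p_{I_3}(x+y)|\big)$$

is a measure-preserving $2/3$-Hölder map of $[0,1]^2$ onto $[0,1]^3$. More generally, $v_d=(1,d,\dots,d^{P-1})$ gives exponent $P/D$ for every $P<D$.

## 6 Addresses for Real Data

The digit argument needs integer linear forms. This section gives a substitute for real, and even nonlinear, forms. It loses $o(1)$ in the exponent.

Given $a\in(0,1]$ and a starting level $n_0$, put $\varepsilon_{n_0}=\delta_{n_0}=1$ and

$$\varepsilon_n=2^{-n}\varepsilon_{n-1},\qquad \delta_n=n^{-4}2^{-n/a}\delta_{n-1}.$$

Then $\varepsilon_{n+1}=\varepsilon_n^{1+o(1)}$ and $\delta_n=\varepsilon_n^{1/a+o(1)}$. A *level-$n$ cube* is a closed dyadic subcube of $[0,1]^D$ of side $\varepsilon_n$. Write $y^Q$ for the lowest corner of a cube $Q$.

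**Lemma 3 (Addresses).** *Let $\Theta_1,\dots,\Theta_D$ be smooth real functions near $A\in\mathbb R^P$. Suppose that the gradients $\nabla\Theta_d(A)$, $d\in S$, have rank at least $a|S|$ for every $S$. Let $U$ be a sufficiently small ball about $A$. For suitable $n_0,c,C$ there are:*

- *smooth functions $\varphi_{n,d}:\mathbb R\to[0,\varepsilon_{n-1}-\varepsilon_n]$, $n>n_0$, with $|\varphi'_{n,d}|\le C\varepsilon_{n-1}/\delta_n$;*
- *for each level-$n$ cube $Q$, a closed ball $B_Q\subset U$ of radius $c\delta_n$, contained in the ball of its parent if $n>n_0$,*

*such that*
$$\sum_{n_0<m\le n}\varphi_{m,d}(\Theta_d(W))=y^Q_d\qquad\text{for all }W\in B_Q\text{ and all }d.$$

*Proof.* **Step 1: Local geometry.** Take $U$ small enough for two things to hold. First, every subfamily of the $\Theta_d$ with independent gradients at $A$ extends to a bi-Lipschitz coordinate system on $U$. Second, some unit vector $u$ has $|\langle\nabla\Theta_d,u\rangle|$ bounded below on $U$ for all $d$.

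Consider a ball $B\subset U$ of radius $\rho\delta$, with $\rho\ge1$. The coordinate systems give two estimates.

- For fixed $W$ and $S$, at most a fraction $C\rho^{-a|S|}$ of the points $W'\in B$ have $|\Theta_d(W')-\Theta_d(W)|\le\delta$ for all $d\in S$.
- For a small constant $\zeta>0$, at least half of $B$ is *clear*, meaning that every $\Theta_d$ is at distance at least $2\zeta\delta$ from $\delta\mathbb Z$.

Choose $c$ so that moving by $c\delta$ changes each $\Theta_d$ by at most $\zeta\delta$, and so that the ball of radius $c$ about $A$ lies in $U$. This ball serves level $n_0$.

**Step 2: Color at random.** At level $n$, take $\delta=\delta_n$, $L=2^n$ and $\rho=L^{1/a}$. Independently for each $d$ and $j$, give the interval $[j\delta,(j+1)\delta)$ a uniform color in $\{0,\dots,L-1\}$.

Prescribe one color for each $d$. Let $Z$ be the fraction of $B$ that is clear and on which every $\Theta_d$ has its prescribed color. Then $\mathbb EZ\ge L^{-D}/2$.

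Two points that share their intervals exactly for $d\in S$ both have the prescribed colors with probability $L^{-2D+|S|}$. Hence

$$\mathbb EZ^2\le L^{-2D}\sum_SL^{|S|}\,C\rho^{-a|S|}\le C2^DL^{-2D}.$$

By Cauchy–Schwarz, $\Pr[Z>0]\ge c'$ for a constant $c'>0$.

**Step 3: Repeat.** Inside a parent ball, place $n^3$ such balls along the direction $u$, starting at the center and spaced $C\rho\delta$ apart. For large $C$ they use disjoint sets of colored intervals, so their trials are independent. They extend a distance $O(n^3\rho\delta_n)=O(\delta_{n-1}/n)$. For large $n_0$, they therefore lie in the inner half of the parent.

Each child cube corresponds to one color vector, and there are at most $2^{Dn^2}$ level-$n$ cubes. For large $n_0$ we have $2^{Dn^2}(1-c')^{n^3}<1$. So some coloring provides a suitable clear point for every cube.

Center $B_Q$ at that point. Let $\varphi_{n,d}$ equal $\varepsilon_n$ times the color at distance at least $\zeta\delta$ from $\delta\mathbb Z$, and interpolate smoothly in between. ∎

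## 7 From Ridge Functions to One Readout

**Proof of Theorem 1.1.** Take $S$ with $P(S)=\beta|S|$. The outputs on $S$ depend only on the restriction of $W$ to the span of $X_S$, which is a point of $\mathbb R^{P(S)}$.

Cover a bounded set of such points by $O(\delta^{-P(S)})$ balls of radius $\delta$. Its image in $\mathbb R^S$ has volume $O(\delta^{b|S|-P(S)})$, which tends to $0$. Take a countable union of bounded sets. ∎

**Proof of Theorem 1.2.** Fix a rational $X$ with $\beta\ge b$. Lemma 1 gives integer matrices $v_d=g_dx_d^T$ with $\mathrm{Rank}(v_S)\ge b|S|$. Note that $\langle v_d,W\rangle=\langle g_d,Wx_d\rangle$.

Take $\psi_d$ from Theorem 2, and put

$$F_d(z)=\psi_d(\langle g_d,z\rangle/L),\qquad\Omega=[0,L]^{M'\times M}.$$

Then $W\mapsto(F_d(Wx_d))_d$ maps $\Omega$ onto $[0,1]^D$. For large $L$, every $F_d$ has $b$-Hölder constant at most $1$.

Choose $A$ so that the vectors $Ax_d$ are distinct and nonzero. For large $s$, the sets $(sA+\Omega)x_d$ are at distance at least $1$ from each other and from any given bounded set. On the $d$th set, define $f(z)=F_d(z-sAx_d)$.

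There are countably many rational matrices $X$. Treat them in turn, keeping the new sets at distance at least $1$ from the old ones. All values lie in $[0,1]$, so $f$ has Hölder constant at most $1$ on the union. Extend it by $z\mapsto\inf_{z'}\big(f(z')+\|z-z'\|^b\big)$ and truncate to $[0,1]$. ∎

**Proof of Theorem 1.3.** Put $a=\min(\beta,1)>b$. Take $v_d=g_dx_d^T$ from Lemma 1, and apply Lemma 3 to $\Theta_d(W)=\langle g_d,Wx_d\rangle$.

The $b$-Hölder constant of $\varphi_{n,d}$ is at most $C\varepsilon_{n-1}\delta_n^{-b}$, which is summable. So $\psi_d=\sum_n\varphi_{n,d}$ is $b$-Hölder with values in $[0,1]$.

Given $y$, take nested cubes containing it. Their balls meet in a point $W$ with $\psi_d(\Theta_d(W))=y_d$ for all $d$. Rescale and glue as in the previous proof. ∎

# Part II: The Size of the Weights

We now require bounded sensitivities $\alpha_d=\|\nabla f(Wx_d)\|^2$. If $\beta<1$, Theorem 1.1 rules out exact fitting for almost every label vector. Large weights can still make the error small.

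**Theorem 3 (Weights versus Error).** *Suppose $X$ is real and $\beta<1$. Write $\mathcal E_r(y)=\min_{\|W\|\le r}\mathcal E(W)$. It follows that:*

1. *For every Lipschitz readout and every $r\ge1$, at least half of $[0,1]^D$, by volume, has $\mathcal E_r(y)\ge c\,r^{-2\beta/(1-\beta)}$.*
2. *There is a smooth readout, with each derivative bounded, such that $\mathcal E_r(y)\le C\,r^{-2\beta/(1-\beta)}$ for all $r\ge1$ and all $y\in[0,1]^D$.*

## 8 Proof of Theorem 3

**Lower bound.** Take $S$ with $P(S)=\beta|S|$. For $\varepsilon\le r$, the $\varepsilon$-neighborhood of the attainable outputs on $S$ has volume at most

$$C(r/\varepsilon)^{P(S)}\varepsilon^{|S|}=C\big(r^\beta\varepsilon^{1-\beta}\big)^{|S|}.$$

This is at most $\frac12$ for $\varepsilon=c\,r^{-\beta/(1-\beta)}$ with $c$ small.

**Step 1: Choose frequencies.** Take $v_d=g_dx_d^T$ with $\mathrm{Rank}(v_S)\ge\beta|S|$ from Lemma 1. Fix $\varepsilon\le1$ and put $r=K\varepsilon^{-(1-\beta)/\beta}$, with $K$ a large constant.

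Draw $\omega_1,\dots,\omega_D$ independently and uniformly from $[1,2]$. Call a nonzero $m\in\mathbb Z^D$ *bad* if $\|m\|\le1/\varepsilon$ and $\|\sum_dm_d\omega_dv_d\|\le1/r$.

Summed over all nonzero integers $j$, the densities of $j\omega_d$ total at most $2$ at every point. So the expected number of bad vectors with support $S$ is at most

$$2^{|S|}\,\mathrm{Vol}\Big\{\xi\in[-2/\varepsilon,2/\varepsilon]^S:\Big\|\sum_{d\in S}\xi_dv_d\Big\|\le\frac1r\Big\}\le C\varepsilon^{-(|S|-\rho)}r^{-\rho}\le CK^{-\rho},$$

where $\rho=\mathrm{Rank}(v_S)\ge1$. For large $K$, some choice of frequencies has no bad vector.

**Step 2: Cover the torus.** Consider the ellipsoid

$$\big\{(\omega_d\langle v_d,W\rangle)_d+u:\ \|W\|^2/r^2+\|u\|^2/\varepsilon^2\le1\big\}.$$

Its support function at $m$ is $\big(r^2\|\sum_dm_d\omega_dv_d\|^2+\varepsilon^2\|m\|^2\big)^{1/2}$. This is at least $1$ for every nonzero integer vector $m$.

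By transference, every point of $\mathbb R^D/\mathbb Z^D$ is within $D\varepsilon$ of $(\omega_d\langle v_d,W\rangle)_d$ for some $\|W\|\le Dr$. So the functions $\sin^2(\pi\omega_d\langle g_d,z\rangle)$ fit every label vector with squared error $O(\varepsilon^2)$.

**Step 3: Glue all radii.** Choose $A$ so that the closed balls with centers $Ax_d$ and radii $D\|x_d\|+1$ are disjoint and miss the origin. For a large constant $\Lambda$, their dilates by $r_j=K\Lambda^j$, $j\ge0$, are all disjoint.

Within distance $Dr_j\|x_d\|$ of $r_jAx_d$, let $f$ be the $d$th function for radius $r_j$, translated to that center. Cut it off smoothly in the remaining margin, which has width $r_j\ge1$. Each derivative of $f$ is bounded. The weights $r_jA+W$ have norm $O(r_j)$ and achieve the bound of Step 2. ∎

# Part III: The Number of Iterations

Gradient descent and single-sample SGD both have the form

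$$W_{t+1}=W_t-2\eta\sum_{d\in\mathcal B_t}e_d\,\nabla f(W_tx_d)\,x_d^T .$$

For gradient descent $\mathcal B_t=[D]$. For SGD it is one independent uniform index. Write $\mathcal E_t=\mathcal E(W_t)$.

Call any sequence with $\|W_{t+1}-W_t\|=O(\sqrt{\mathcal E_t})$ a *run*. For a Lipschitz readout, this covers every starting point, every rule for choosing batches, and every bounded schedule of step sizes.

**Theorem 4 (Absorbing Ghost Error).** *Suppose $X$ is real and $\beta<1$. It follows that:*

1. ***Speed limit.*** *Let $f$ be Lipschitz and $S$ overloaded. For almost every $y$, no run has $\mathcal E_t=O(t^{-2a})$ with $a>(P(S)-1)/|S|$. If $M'=1$, then for almost every $y$ no run has $\mathcal E_t\to0$.*
2. ***Construction.*** *Let $M'\ge2$ and $\eta>0$. There are a Lipschitz readout and a starting point $W_0$ with the following property. For every $y\in[0,1]^D$ with no dyadic rational coordinate, gradient descent has $\mathcal E_t\le t^{-2\gamma+o(1)}$, and so does SGD with probability one. The readout is smooth near every point at which these runs evaluate it.*
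3. ***Match.*** *Let $M'\ge2$. If $X$ is in general position or $\beta\le3/4$, then an overloaded set attains $\gamma$. In these cases the exponent $2\gamma$ is optimal.*

## 9 The Speed Limit

A successful run must cross every large sphere with small error. A sphere has one dimension fewer than a ball, which explains the $-1$ in $\gamma$.

**Proof of Theorem 4.1.** Put $p=P(S)<m=|S|$. The outputs on $S$ are given by a Lipschitz map $F:\mathbb R^p\to\mathbb R^m$ of the restricted weights $\bar W$. Its image is null, so assume that $y_S$ lies outside it.

**Step 1: Spheres miss the label.** Fix a rational $\kappa>\kappa_0=(p-1)/(m-p+1)$. The $r^{-\kappa}$-neighborhood of $F(\{\|\bar W\|=r\})$ has volume $O(r^{p-1-\kappa(m-p+1)})$. This is summable over $r=2^j$.

By Borel–Cantelli, for almost every $y$ and every such $\kappa$, we have $\|e\|\ge2^{-j\kappa}$ on the whole sphere of radius $2^j$ for all large $j$.

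**Step 2: A fast run contradicts this.** Suppose $\mathcal E_t=O(t^{-2a})$. We may assume $(p-1)/m<a<1$. Interpolate the run linearly in $t$. Along this path,

$$\|\bar W(t)\|=O(t^{1-a}),\qquad \|e(t)\|=O(t^{-a}).$$

The path $\bar W(t)$ is unbounded, since a limit point would fit $y_S$ exactly. So it crosses every large sphere of radius $r$, and does so with $\|e\|=O(r^{-a/(1-a)})$. Since $a/(1-a)>\kappa_0$, this contradicts Step 1.

**Step 3: One output coordinate.** Let $M'=1$ and $\mathcal E_t\to0$. We adapt Yarotsky's argument for one-parameter models. As above, some scalar $W(t)x_d$ is unbounded, say from above. It passes through every large $z$, at times that tend to infinity with $z$. Hence $y_d=\lim_{z\to\infty}f(z)$. Allowing both signs and all $d$ confines $y$ to finitely many hyperplanes. ∎

**Proof of Theorem 4.3.** In general position, $\beta<1$ means $D>MM'$, and $S=[D]$ attains $\gamma$.

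Otherwise, consider a set $S$ that is not overloaded. If $|S|<P(S)$, then $(P(S)-1)/|S|\ge1$. If $|S|=P(S)$, then $S$ contains two non-parallel points, so $P(S)\ge4$ and the ratio is at least $3/4$. But $\gamma<\beta\le3/4$. ∎

## 10 A Readout with Exponent 2γ

This section proves Theorem 4.2. The building block is a pair of gradient steps. The first writes the label into the position, and the second reads it back and jumps.

**Lemma 4 (Two-Step Jump).** *Fix $\lambda,\varepsilon,\rho>0$ and a value $f_0$. Let $Y$ be a compact interval on which $f_0-y\ge\varepsilon$, and let $\tau:Y\to[-\varepsilon,\varepsilon]$ be a step function. There is a $(4/\lambda)$-Lipschitz function $\phi$ with $\phi(0)=0$ and the following property.*

*For every interior point $y$ of $Y$ at which $\tau$ does not jump, the iteration*
$$\xi\leftarrow\xi-\lambda\,(f_0+\phi(\xi)-y)\,\phi'(\xi)$$
*takes $0$ to a point of $(0,\rho)$ and then to $\tau(y)$. The function $\phi$ is smooth near $0$ and near the intermediate point.*

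*Proof.* Take $\sigma>0$ small, and put $\phi(\xi)=-\sigma\xi/\lambda$ for $\xi\le\sigma\varepsilon/2$. The first step lands at $\xi=\sigma(f_0-y)\ge\sigma\varepsilon$.

On the interval of possible landing points, solve

$$\lambda\,(\xi/\sigma+\phi)\,\phi'=\xi-\tau(f_0-\xi/\sigma)$$

piece by piece, starting from $\phi=0$ at the left end. While $|\phi|\le\varepsilon/2$ and $\xi\le\varepsilon$, we have $|\phi'|\le4/\lambda$. The interval has length $O(\sigma)$, so for small $\sigma$ the solution exists throughout.

Join the two pieces linearly and continue by a constant on the right. The differential equation says exactly that the second step lands at $\tau(y)$. ∎

**Proof of Theorem 4.2.** We may assume that the data span $\mathbb R^M$. Join $d$ to $d'$ when $\langle x_d,x_{d'}\rangle\ne0$, allowing loops. Assume until Step 6 that this graph is connected.

**Step 1: Addresses that are constant along rays.** Choose $A$ generic. Since $M'\ge2$, the vectors $Ax_d$ are nonzero and pairwise non-parallel. By Lovász's theorem,

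$$\dim\sum_{d\in T}(V_d\cap A^\perp)=\min\sum_i(P(T_i)-1)\ge\gamma|T|.$$

Here $0<\gamma<1$. Lemma 1 gives vectors $g_d\perp Ax_d$ such that the matrices $g_dx_d^T$, $d\in S$, have rank at least $\gamma|S|$ for all $S$. Define

$$s_d(z)=\frac{\langle z,Ax_d\rangle}{\|Ax_d\|^2},\qquad\theta_d(z)=\frac{\langle z,g_d\rangle}{s_d(z)},\qquad\Theta_d(W)=\theta_d(Wx_d).$$

Each $\Theta_d$ is constant along rays, and $\nabla\Theta_d(A)=g_dx_d^T$.

Apply Lemma 3 with $a=\gamma$. Take $U$ so small that $s_d(Wx_d)\in[\frac12,2]$ on $U$, and the closed cones over the sets $Ux_d$ meet only at $0$.

**Step 2: A base readout.** For $n>n_0$, put

$$r_n=\varepsilon_{n-1}/\delta_n=\varepsilon_n^{1-1/\gamma+o(1)}.$$

For large $n_0$ we have $r_{n+1}\ge32r_n$. Set $r_{n_0}=0$ and $\varepsilon_{n_0-1}=1$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $1$ and to $1$ above $2$. Near the $d$th cone define

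$$\bar f(z)=\sum_{n>n_0}\Big[\chi\big(\tfrac{s_d(z)}{r_n}\big)\,\varphi_{n,d}(\theta_d(z))+\Big(1-\chi\big(\tfrac{s_d(z)}{r_n}\big)\Big)\,2\varepsilon_{n-1}\Big].$$

The gradient of term $n$ vanishes for $s_d\le r_n$ and is $O(r_n/s_d)$ otherwise. So the sum is bounded and has bounded gradient. For small $s_d$ it equals a constant that is the same for all $d$. Interpolating to that constant with disjoint angular cutoffs gives a smooth Lipschitz function $\bar f$ on $\mathbb R^{M'}$.

For a level-$n$ cube $Q$, define the corridor

$$K_Q=\{sW:\ W\in B_Q,\ r_n/8<s<r_{n+1}/2\}.$$

On $K_Q$, we have $\chi=1$ in all terms below $n$ and $\chi=0$ in all terms above $n$. Term $n$ exceeds $\varphi_{n,d}$ by between $0$ and $2\varepsilon_{n-1}$. The terms above $n$ sum to between $2\varepsilon_n$ and $4\varepsilon_n$. Therefore

$$\varepsilon_n\le\bar f(Wx_d)-y_d\le6\varepsilon_{n-1}\qquad(W\in K_Q,\ y\in Q).\tag{1}$$

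**Step 3: A tree of stations.** Let $W_Q$ be the center of $B_Q$, and call $H_Q=\frac14r_{n+1}W_Q$ its hub. For a child $Q'$, go straight from $H_Q$ to $\frac14r_{n+1}W_{Q'}$, and then radially to $H_{Q'}$.

This path has length $O(r_{n+2})$. Since $r_{n+1}\delta_{n+1}=\varepsilon_n$, its $c\varepsilon_n$-neighborhood lies in $K_Q\cup K_{Q'}$.

We follow these paths with a tree of *stations*. A station consists of a matrix $W$, an *active* index $d$, and a box of labels. Its children have matrices

$$W+\tau_j\,\omega\,x_d^T/\|x_d\|^2$$

for one unit vector $\omega$. Their boxes come from splitting the $d$th side of the parent's box, possibly trivially.

Along each branch, the active indices follow a fixed closed walk through all vertices of the graph. Call one traversal a *lap*. The root $W_0$ is the hub of $[0,1]^D$. From the hub of a level-$n$ cube $Q$, proceed as follows.

- **Sort.** Spend one lap with tiny values $\tau_j$. At the first visit to each $d$, split side $d$ into $2^{n+1}$ equal parts. After this lap, each box is a child $Q'$.
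- **Travel.** Cut the path to $H_{Q'}$ at waypoints at most $c'\varepsilon_{n+1}$ apart. Every displacement $\Delta$ can be written as $\sum_du_dx_d^T$ with $\|u_d\|\le C\|\Delta\|$. So one lap, with no splitting, reaches the next waypoint.

For small $c'$, all these stations have $|\tau_j|\le\varepsilon_{n+1}$ and stay in the corridors. By (1), their errors lie in $[\varepsilon_{n+1},6\varepsilon_{n-1}]$ for all labels in their boxes.

**Step 4: Separate the active points.** Build the tree in breadth-first order. Perturb each $\tau_j$ slightly, so that every projection $Wx_{d'}$ with $d'$ adjacent to $d$ moves to a point not used before. This excludes only finitely many values. The other projections do not move. Each lap aims afresh at its waypoint, so the perturbations do not accumulate.

Consecutive active indices are adjacent. So the active projection $Wx_d$ of a station is new when the station is created, and it moves again in every child. Hence no other station has this point as a projection. Call all remaining projections *passive*.

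Each level has finitely many stations, and their projections tend to infinity with the level. So the projections form a closed discrete set.

**Step 5: Patch the readout.** Surround the projections by disjoint small balls. Near a passive point $z_0$, let $f$ be the constant $\bar f(z_0)$. Near an active point $z_0$, put

$$f(z)=\bar f(z_0)+\phi(\langle z-z_0,\omega\rangle).$$

Here $\phi$ comes from Lemma 4, with $f_0=\bar f(z_0)$, $\lambda=2\eta\|x_d\|^2$ and $\varepsilon=\varepsilon_{n+1}$. The interval $Y$ is side $d$ of the box, and $\tau$ selects the child. Choose $\rho\le\varepsilon_{n+1}$ so small that the first step keeps all $D$ projections inside the inner halves of their balls.

Blend into $\bar f$ on the outer halves. Each patch agrees with $\bar f$ at its center, and the Lipschitz constants of the patches are uniformly bounded. So $f$ is Lipschitz.

At a station, and at the intermediate point after it, only the active index has a nonzero gradient. Two steps of gradient descent therefore lead exactly to the child whose box contains $y$. All box boundaries are dyadic, so Lemma 4 applies every time.

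**Step 6: Count.** Passing from a level-$n$ hub to the next takes

$$O(r_{n+2}/\varepsilon_{n+1})=\varepsilon_n^{-1/\gamma+o(1)}$$

steps. During this passage $\mathcal E=O(\varepsilon_{n-1}^2)=\varepsilon_n^{2+o(1)}$. Summing the step counts over the levels gives $\mathcal E_t\le t^{-2\gamma+o(1)}$.

SGD makes the same moves, but waits each time for the active index. The waiting times are independent with mean $D$. By the strong law of large numbers, they cost a constant factor.

Finally, suppose the graph is disconnected. Its components span mutually orthogonal subspaces, on which the updates decouple. Apply the construction to each component, using the same $\gamma$ and the restriction of the same generic $A$. The cones are disjoint, so one readout serves all components. ∎

## 11 Discussion

**What the parameter count misses.** In general position, the exponents depend only on $MM'$ and $D$, apart from the case $M'=1$ of Theorem 4. On structured data, one crowded low-dimensional subset can set the cost. Features on which that subset vanishes do not help it.

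**Scope and limitations.** The readouts are designed functions rather than finite networks with standard activations. Those of Theorem 1 are not differentiable, so that theorem concerns fitting only.

Theorem 4.2 uses exact arithmetic, one chosen starting point, kinks and unbounded curvature. Its sensitivities are bounded above, but they do not obey the lower bound $\alpha_d\ge\alpha_{\min}$ used in [S]. It shows that the speed limit can be reached. It does not establish the noise-driven mechanism of Conjecture C3 in [S].

## 12 Open Problems

1. **Irrational data.** Can four $\frac12$-Hölder functions of $x$, $y$, $x+y$ and $x+\lambda y$ fill $[0,1]^4$ when $\lambda$ is irrational? Theorem 1.3 gives every exponent below $\frac12$.
2. **The remaining exponents.** What is the optimal training exponent when $\gamma$ is attained only by sets with $|S|=P(S)$?
3. **Stable training.** What is the optimal exponent when the curvature is bounded and the sensitivities are bounded below?

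## 13 Conclusion

When $\beta<1$, no differentiable readout makes $R$ nonsingular, yet a designed readout can still remove the ghost error. Exact fitting forces the Hölder exponent down to $\beta$, and for rational data no further. With a Lipschitz readout, worst-case squared error $\varepsilon^2$ costs weights of norm $\Theta(\varepsilon^{-(1-\beta)/\beta})$. Under the conditions of Theorem 4.3, the best decay exponent for gradient descent and SGD is $2\gamma$.

## References

- [S] The source manuscript on per-point convergence and the rate matrix $R=(G^TG)\odot(X^TX)$, especially its Sections 17.6 and 22.
- E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS, 2020.
- V. I. Arnold. *Arnold's Problems.* Springer, 2004.
- M. Badger and K. Palmer. Space-filling surfaces: sharp Hölder continuous parameterizations from squares to cubes. arXiv:2608.21246, 2026.
- W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 1993.
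- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, 1977.
- G. Peano. Sur une courbe, qui remplit toute une aire plane. *Math. Ann.* 36, 1890.
- R. Rado. A theorem on independence relations. *Quart. J. Math.* 13, 1942.
- O. E. Raz and A. Wigderson. Subspace arrangements, graph rigidity and derandomization through submodular optimization. In *Building Bridges II*, 2019.
- E. V. Shchepin. On space-filling surfaces. arXiv:2610.36766, 2026.
- R. Stong. Mapping $\mathbb Z^r$ into $\mathbb Z^s$ with maximal contraction. *Discrete Comput. Geom.* 20, 1998.
- D. Yarotsky. Learnability of high-dimensional targets by two-parameter models and gradient flow. NeurIPS, 2024. arXiv:2402.17089.
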